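\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\one}{\mathbf 1}

\title{Parallel Sampling with Latent Alignments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable-length generative models such as Edit Flows apply many edits per network evaluation, but it has not been known how many steps they need. The theory of masked diffusion does not apply, since the position of each token in the final sequence is latent. We determine the worst-case number of steps of the usual parallel samplers, up to a logarithm. For insertion models with mean length $\ell$ and vocabulary size $v$, $N$ steps of $\tau$-leaping give a KL error of order $\ell\log(2v)/N$, plus the network error and a second-order term. The rate $\ell/N$ is necessary even when the target is one fixed string, which masked diffusion generates in a single step. For Edit Flows with general alignments of $n$ edits, the Euler sampler needs $\Theta(n^2/\varepsilon)$ steps for total variation error $\varepsilon$. We also show that an accurately learnt insertion model for length at most $n$ can be simulated, with no discretisation error, in $\widetilde O(\sqrt n)$ rounds of batched evaluations and with nearly optimal total work.
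\end{abstract}

\section{Introduction}

An insertion model starts from the empty string and predicts, for each gap of the current string, the rate at which each letter should be inserted there. Edit Flows with an empty source are of this form \citep{havasi}. One evaluation of the network gives the rates of all gaps, so one would like to fill many gaps at once. This has been a motivation for insertion models since the Insertion Transformer \citep{stern}. To our knowledge, there is no bound on the error that it causes, and no sampler with a guarantee is known to use a sublinear number of sequential evaluations.

For masked diffusion, both questions have been answered \citep{licai,ccl,lz,agr,auto}. The proofs follow the posterior of a fixed coordinate as other coordinates are revealed, and use that its entropy can only decrease. An insertion model has no fixed coordinates. Each insertion splits a gap, and the network is not told which positions of the target the current letters occupy. This uncertainty makes different gaps dependent even if the target is deterministic.

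We approach the problem through latent process generator matching \citep{lpgm}, which views the generated state as the image of a simple hidden process and its rates as a conditional expectation. In the hidden process the positions are fixed and are born independently. We compute there, and project the result. The projected rates, summed over the descendants of a gap, form a martingale, and the cost of splitting gaps can be bounded using the length alone. This gives the following results.
\begin{enumerate}[label=(\roman*)]
\item With $N$ evaluations, $\tau$-leaping has KL error of order $\log(2v)/N$ per token, however long the strings are (Theorem~\ref{thm:leap}). No lower bound on probabilities, regularity in time or early stopping is needed.
\item A speculative sampler reaches high accuracy in $\widetilde O(\sqrt n)$ rounds and $\widetilde O(n)$ evaluations (Theorem~\ref{thm:rounds}). Every sampler needs $\Omega(n)$ evaluations (Proposition~\ref{prop:work}).
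\item The bound in (i) is tight up to the factor $\log(2v)$, already for a target of entropy zero (Theorem~\ref{thm:string}). The adaptivity of masked diffusion to simple targets therefore has no analogue for these samplers.
\item With general alignments the worst-case number of Euler steps is quadratic (Theorem~\ref{thm:general}). The restriction to insertions in (i) cannot simply be dropped.
\end{enumerate}

\section{Earlier Work}

\subsection{Latent Process Generator Matching}
Billera, Nordlinder and Murrell \citep{lpgm} show that averaging the generator of a latent process over the fibres of a map gives the forward equation of the image, and that this average can be learnt with a Bregman loss. Their framework extends Generator Matching \citep{gm} and is related to Markovian projection \citep{gyongy}. It concerns one-time marginals in continuous time, and does not address the cost of sampling. We use the same projection, and show that for insertions it also holds conditionally on the whole observed history.

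\subsection{Edit Flows and other variable-length models}
Edit Flows \citep{havasi} train against a latent alignment, padded with blanks, and sample by applying edits independently in each time step. Latent alignments also underlie OneFlow \citep{oneflow}, flexible-length masked diffusion \citep{kim} and Branching Flows \citep{branching}. Recent extensions and applications include \citep{gpflow,gef}. The correctness results that we know for these models concern the continuous-time process.

\subsection{Masked diffusion}
Feng et al.\ \citep{feng} distinguish error per token, which can be small after few steps, from error per sequence. Li and Cai \citep{licai} prove a KL bound of order $1/N$ for arbitrary targets. Chen, Cong and Li \citep{ccl} and Lavenant and Zanella \citep{lz} express the error through a Riemann sum of a monotone information curve. It follows that the number of steps adapts to the total correlation of the target \citep{ccl}. The monotonicity is a form of the pinning lemma \citep{montanari,rt}, and a similar telescoping argument is used for Gaussian diffusion in \citep{benton}. Our Equation~\ref{eq:exact} is a counterpart of these formulae. It has an additional term, and its curve need not be monotone.

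\subsection{Speculative sampling}
Speculative decoding verifies a cheap draft with one batch of evaluations \citep{leviathan}, and block verification uses the likelihood ratios of whole prefixes \citep{sun}. For fixed-length models with conditional marginals, Anari, Gao and Rubinstein \citep{agr} obtain $\widetilde O(n^{2/3})$ rounds and a lower bound of $\widetilde\Omega(n^{1/3})$. Anari et al.\ \citep{auto} obtain $\widetilde O(\sqrt n)$ by a recursive rejection sampler whose drafts come from the model itself. We borrow that choice of draft and replace the recursion by a stopping rule. The fixed-length setting is the special case in which each letter displays its position (\S\ref{sec:tagged}).

\section{Sampling from Insertion Models}

\subsection{The latent process}

Let $V$ be an alphabet of size $v$, and let $\mu$ be any distribution on strings of length between $1$ and $n$, where $n\ge2$. Draw $Y\sim\mu$, and put
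\[
L=|Y|,\qquad \ell=\E L,\qquad \chi=\E\big[(L/\ell)\log(L/\ell)\big]\in[0,\log(n/\ell)].
\]
The quantity $\chi$ measures the relative spread of the length. Give the positions $r=1,\dots,L$ independent uniform birth times $T_r\in(0,1)$, and let $S_t=\{r:T_r\le t\}$. The latent state is $(Y,S_t)$. The observed state is the subsequence $X_t=Y_{S_t}$, so that $X_0$ is empty and $X_1=Y$. Other schedules are time changes of this one.

A string $x$ has gaps $0,\dots,|x|$. Let $U_t(i,a)$ be the number of unborn positions that lie in gap $i$ of $X_t$ and carry the letter $a$. The marginal rate of inserting $a$ in gap $i$ is
\begin{equation}\label{eq:rate}
\lambda_t(x;i,a)=\frac{\E[U_t(i,a)\mid X_t=x]}{1-t}.
\end{equation}
We write $\lambda_t$ for the random array $\lambda_t(X_t;\cdot,\cdot)$. For non-negative arrays, let
\[
|f|=\sum f,\qquad \varphi(f)=\sum f\log f,\qquad D(f\|g)=\sum\Big(f\log\frac fg-f+g\Big).
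\]

\begin{definition}[Network and network error]
A \emph{network} is a measurable family of rates $\hl_t(x;i,a)\ge0$ with $|\hl_t(x)|\le n/(1-t)$. One \emph{evaluation} returns the array $\hl_t(x)$. The \emph{error} at time $t$ is
\[
\cE(t)=\E\, D\big(\lambda_t(X_t)\,\|\,\hl_t(X_t)\big).
\]
\end{definition}

By the Bregman identity in \citep{lpgm}, $\cE(t)$ is the excess of the training loss $\E D(U_t/(1-t)\|\hl_t(X_t))$ over its minimum. The bound on the total rate can be enforced by scaling down, which does not increase the error.

\subsection{Leaping}

\begin{definition}[Leaping sampler]\label{def:leap}
Fix a grid $0=t_0<\dots<t_N=1$ with steps $\Delta_k=t_{k+1}-t_k$, and start from the empty string. In step $k$, from state $x$, draw independent $\mathrm{Poisson}(\Delta_k\hl_{t_k}(x;i,a))$ numbers of copies of each letter $a$ for each gap $i$. Insert the letters of each gap in uniformly random order. Write $\hat\mu$ for the law of the output.
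\end{definition}

This is $\tau$-leaping \citep{gillespie} for insertions. Its error is described by two functions. For $s\le t$ and $T_r>t$, let $K^{s,t}(r)$ count the births during $(s,t]$ in the gap of $X_s$ that contains $r$. Define
\[
\Psi(t)=\E\,\varphi(\lambda_t),\qquad
\Gamma(s,t)=\E\sum_{r\le L}\frac{\one\{T_r>t\}}{1-t}\log\big(1+K^{s,t}(r)\big).
\]
The function $\Gamma$ depends on $\mu$ only through the law of $L$.

\begin{theorem}[Error of leaping]\label{thm:leap}
For every target, network and grid,
\begin{equation}\label{eq:exact}
\KL(\mu\|\hat\mu)\le\kappa:=\sum_{k=0}^{N-1}\int_{t_k}^{t_{k+1}}\big[\Psi(t)-\Psi(t_k)+\Gamma(t_k,t)\big]\,dt+\sum_{k=0}^{N-1}\Delta_k\cE(t_k),
\end{equation}
and $\kappa$ equals the KL divergence between the true and the sampled insertion histories. For the cosine grid $t_k=\sin^2(\pi k/2N)$ with $N\ge2$,
\begin{equation}\label{eq:leap}
\kappa\le \ell\left(\frac{10\log v+86}{N}+\frac{3\chi}{N^2}\right)+\sum_{k=0}^{N-1}\Delta_k\cE(t_k).
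\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:leap}.\end{proof}

Thus $O(\log(2v)/\varepsilon+\sqrt{\chi/\varepsilon})$ evaluations give a discretisation error of $\varepsilon\le 1$ nats per token.

\begin{remark}[One letter per gap]\label{rem:one}
Suppose that only the first letter drawn for each gap is kept. Gap $i$ then receives a letter with probability $1-\exp(-\Delta_k\sum_a\hl_{t_k}(x;i,a))$. On the cosine grid, this sampler has total variation error at most $\sqrt{2\kappa}+23\ell/N+4n^2/N^4$. This is also proved in Appendix~\ref{app:leap}.
\end{remark}

\subsection{Sampling in sublinearly many rounds}\label{sec:rounds}

A \emph{round} is a batch of evaluations whose inputs are all chosen before any of its outputs is seen. We now use leaping as a draft, and remove its error by rejection.

\paragraph{Ticks.}
We represent the learnt process by thinning \citep{ls}. \emph{Ticks} form a Poisson process of intensity $2n/(1-t)$. A tick at time $t$ in state $x$ has mark $(j,a)$ with probability $(1-t)\hl_t(x;j,a)/2n$, and then inserts $a$ in gap $j$. Otherwise it has a null mark and does nothing. Let $Q$ be the law of these marked ticks.

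\paragraph{Drafts.}
Suppose that the state at time $s$ is $x$. If $K_i$ letters have been inserted in gap $i$ of $x$ by time $t$, that gap has $1+K_i$ \emph{descendants}. The draft process uses the rates
\begin{equation}\label{eq:draft}
\rho^s_t(j,a)=\frac{\hl_s(x;i,a)}{1+K_i}\qquad\text{for each descendant $j$ of $i$},
\end{equation}
with the same tick intensity. It can be simulated from the single evaluation $\hl_s(x)$.

\paragraph{Segments.}
Fix $\varepsilon\in(0,1)$, and put
\[
H=\log(n^2/\varepsilon),\qquad B=\Big\lceil H+\sqrt{nH\log(4v)}\Big\rceil,\qquad h=H/B.
\]
In this subsection the grid is given by $\log\frac{t_k}{1-t_k}=kh-\log n$ for $0\le k\le B$. A \emph{segment} starts at a time $s\in[t_k,t_{k+1})$. Consider ticks in $(s,t_{k+1}]$ with marks $z_1,z_2,\dots$. Let $\pi_m$ and $\nu_m$ be the laws of the $m$th mark under $Q$ and under the draft, given its time and the earlier ticks. With the convention $0/0=0$, set
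\[
R_m=\prod_{j\le m}\frac{\pi_j(z_j)}{\nu_j(z_j)},\qquad
O_m=\{z:R_{m-1}\pi_m(z)>4\nu_m(z)\},\qquad o_m=\pi_m(O_m).
\]
The segment ends \emph{early} at the first tick $m$ at which $z_m\in O_m$ or $o_1+\dots+o_m\ge1$. The first case is an \emph{overshoot}. If there is no such tick, the segment ends at $t_{k+1}$. Let $m_*$ be the number of ticks in the segment.

\begin{definition}[Speculative sampler]
Simulate $Q$ on $[0,t_0]$ one tick at a time. Then generate consecutive segments up to $t_B$, and output the final string. For each segment, evaluate the network at its starting point and repeat the following attempt until it succeeds.
\begin{enumerate}[label=(\arabic*)]
\item Draw a draft up to the next grid point. Evaluate the network at all of its ticks in one round.
\item For $m\le m_*$, give weight $R_{m-1}o_m$ to the candidate that keeps the first $m$ ticks and redraws the $m$th mark from $\pi_m(\cdot\mid O_m)$. If the draft's segment does not end in an overshoot, give that segment weight $R_{m_*}$.
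\item Select each candidate with probability equal to its weight divided by $12$. With the remaining probability, the attempt fails.
\end{enumerate}
\end{definition}

\begin{theorem}[Sublinearly many rounds]\label{thm:rounds}
The speculative sampler simulates $Q$ on $[0,t_B]$ exactly. Suppose that
\[
\eta:=\int_0^1\cE(t)\,dt+\sum_{k<B}\Delta_k\cE(t_k)\le1 .
\]
Then its output is within $\varepsilon+\sqrt\eta$ of $\mu$ in total variation. Moreover, there is an event $\mathcal A$ of probability at least $1-\sqrt\eta$ such that, with universal constants,
\[
\E[\textup{rounds}\cdot\one_{\mathcal A}]=O(B),\qquad
\E[\textup{evaluations}\cdot\one_{\mathcal A}]=O(nH+B).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:rounds}.\end{proof}

For an exact network, the expected number of rounds is therefore $O\big(\sqrt{n\log(2v)\log(n/\varepsilon)}+\log(n/\varepsilon)\big)$. For a learnt network it suffices that $\eta$ be a small constant. It need not decrease with $n$.

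\subsection{Examples}

\subsubsection{A single string}

One might attribute the error in Theorem~\ref{thm:leap} to the Poisson counts, or to the random order within a gap. To exclude this, define the \emph{ideal factorised sampler}. In step $k$ it fills the gaps independently, drawing for each gap a whole word from the exact conditional law, given $X_{t_k}=x$, of the word born there during $(t_k,t_{k+1}]$. Its only approximation is independence between gaps.

\begin{theorem}[Hidden alignment forces linearly many steps]\label{thm:string}
Let $n=3m$, and let $\mu$ be the point mass at
\[
y=a_1b_1a_1\;a_2b_2a_2\;\cdots\;a_mb_ma_m,
\]
where the $2m$ letters are distinct.
\begin{enumerate}[label=\textup{(\roman*)}]
\item On every grid with $N$ steps, leaping with the exact rates outputs $y$ with probability at most $e^{-n/(6N)}$.
\item On every grid with $N$ steps, each at most $1/4$, the ideal factorised sampler outputs $y$ with probability at most $e^{-n/(96N)}$.
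\end{enumerate}
In both cases $\KL(\mu\|\hat\mu)=\Omega(n/N)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

A lone $a_c$ may be either of its two copies, so the gaps on both sides of it may insert $b_c$. Some restriction on the steps is needed in (ii), because one ideal step of length one outputs the target by definition.

\subsubsection{Letters that display their position}\label{sec:tagged}

Given a random vector $Z$ of length $n$, let $Y_r=(r,Z_r)$. The alignment is then visible, and $(1-t)\lambda_t$ lists the conditional marginals of the missing coordinates. Hence Theorem~\ref{thm:rounds} recovers the $\widetilde O(\sqrt n)$ round bound of \citep{auto} at inverse-polynomial accuracy. Lower bounds pass in the other direction. Samplers with polynomially many evaluations need $\widetilde\Omega(n^{1/3})$ rounds by \citep{agr}. The Reed--Solomon construction of \citep{ccl} shows that the work in Theorem~\ref{thm:rounds} is nearly optimal.

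\begin{proposition}\label{prop:work}
There is an alphabet of size at most $2n^2$ for which the following holds. A sampler that has total variation error at most $1/2$ for every target, and for every network with $\cE\equiv0$, makes at least $(n-3)/4$ evaluations in the worst case.
\end{proposition}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

\section{General Alignments}

A general Edit Flow draws two equally long strings over $V\cup\{\text{blank}\}$, from any joint law, and we suppose that they differ in at most $n$ positions. Each position switches from the first string to the second at an independent uniform time. Removing the blanks gives $X_t$, and $\mu$ is the law of $X_1$. The rate $\lambda_t(x;\omega)$ of an insertion, deletion or substitution $\omega$ is given by Equation~\ref{eq:rate}, with $U_t(\omega)$ counting the pending switches that would perform $\omega$.

The \emph{Euler sampler} starts from the law of $X_0$. In step $k$ it proposes each edit independently with probability $\min\{1,\Delta_k\lambda_{t_k}(x;\omega)\}$, and applies the proposals. Conflicts at a common site may be resolved by any rule.

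\begin{theorem}[General Edit Flows]\label{thm:general}
With exact rates and the cosine grid, the Euler sampler satisfies $\TV(\mu,\hat\mu)\le25n^2/N$. Conversely, for every even $n$ there is an Edit Flow on strings of length $n$ over four letters such that, on every grid with $N$ steps,
\[
\TV(\mu,\hat\mu)\ge\tfrac1{100}\min\{1,n^2/N\}.
\]
This flow uses only substitutions, and all its marginals have full support on $V^n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

In the example, a latent coin decides which half of the string is edited. The history of edits reveals the coin, but the current string does not. The projected process therefore faces the same uncertainty at every step. For insertions this cannot happen, since the current string carries all the information in the history (Lemma~\ref{lem:filter}).

\section{Discussion}

In the worst case, hiding the alignment of an insertion model costs little. Leaping has the same order of error as masked diffusion, and $\widetilde O(\sqrt n)$ rounds still suffice for high accuracy. The cost appears on simple targets, where a single string can already need linearly many leaps, and under general alignments, where quadratically many steps can be needed.

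Three questions remain. The leaping bounds differ by a factor $\log(2v)$, and the string in Theorem~\ref{thm:string} uses an alphabet that grows with $n$. We have not closed the gap between the exponents $1/3$ and $1/2$ for the number of rounds. Finally, our results do not cover corrector steps, or the richer latent processes of \citep{kim,branching}.

\appendix

\section{Projecting the latent process}\label{app:latent}

\subsection{Point processes}

We use three standard facts about marked point processes with countably many marks and bounded total intensity on a compact time interval \citep{bremaud}. The intensity in a smaller filtration, to which the process is adapted, is the conditional expectation of the intensity in a larger one. The intensity in the natural filtration determines the law. Finally, if laws $P$ and $P'$ have intensities $f_t$ and $g_t$, their divergence up to a stopping time $\tau$ is
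\begin{equation}\label{eq:girsanov}
\KL(P\|P')=\E_P\int_0^\tau D(f_t\|g_t)\,dt .
\end{equation}
The same formula holds conditionally, starting from an earlier stopping time.

We add null ticks to the latent process. Given that process, they are Poisson with intensity $2n/(1-t)-|\lambda_t|$. They play a role only in Appendix~\ref{app:rounds}. Let $\cF_t$ record the times, gaps and letters of the insertions up to $t$, together with the null ticks up to $t$. Let $\cG_t\supset\cF_t$ also record $Y$ and $(S_u)_{u\le t}$. For each position $r\le L$,
\[
Z^r_t=\frac{\one\{T_r>t\}}{1-t}
\]
is a $\cG_t$-martingale on $[0,1)$. In particular $\E|\lambda_t|=\ell$. Below, a stopping time is an $\cF$-stopping time with values in a compact subset of $(0,1)$, or the constant $0$. Arrays are padded with zeros where necessary.

\subsection{A martingale of gaps}

\begin{lemma}\label{lem:filter}
For every stopping time $\tau$, we have $\E[U_\tau/(1-\tau)\mid\cF_\tau]=\lambda_\tau$.
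\end{lemma}
\begin{proof}
Fix $t$. The history $\cF_t$ consists of $X_t$, the birth times of its letters read from left to right, and the null ticks. Given $(Y,S_t)$, these birth times are $|X_t|$ independent uniform variables on $[0,t]$. Together with $X_t$ they determine the law of the null ticks. Hence the history and $(Y,S_t)$ are conditionally independent given $X_t$. This proves the claim at fixed times, and so at stopping times with finitely many values.

Since $\Pr(Y=y,S_t=S)=\mu(y)t^{|S|}(1-t)^{|y|-|S|}$, the function $t\mapsto\lambda_t(x)$ is continuous on $(0,1)$ for each reachable $x$. Both $\lambda_t$ and $U_t/(1-t)$ are thus right-continuous and locally bounded. Approximating $\tau$ from above completes the proof.
\end{proof}

The insertions have $\cG$-intensity $U_t/(1-t)$, so by the lemma they have $\cF$-intensity $\lambda_t$. The law $P$ of all the marked ticks is therefore the law $Q$ of \S\ref{sec:rounds} with $\hl$ replaced by $\lambda$.

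For $t\ge\sigma$, let $K_i$ be the number of insertions during $(\sigma,t]$ in gap $i$ of $X_\sigma$, and put
\[
M^\sigma_t(i,a)=\sum_{j\text{ descendant of }i}\lambda_t(j,a),\qquad
J^\sigma_t=\sum_{i,a}M^\sigma_t(i,a)\,K_i .
\]

\begin{lemma}\label{lem:mart}
For stopping times $\sigma\le\tau\le\tau'$, we have $\E[M^\sigma_{\tau'}\mid\cF_\tau]=M^\sigma_\tau$. Also $M^\sigma_\sigma=\lambda_\sigma$.
\end{lemma}
\begin{proof}
Which gaps of $X_\tau$ descend from $i$ is $\cF_\tau$-measurable. Lemma~\ref{lem:filter} therefore gives
\begin{equation}\label{eq:lift}
M^\sigma_\tau(i,a)=\E\Big[\sum_rZ^r_\tau\,\one\{Y_r=a,\ r\text{ lies in gap }i\text{ of }X_\sigma\}\;\Big|\;\cF_\tau\Big].
\end{equation}
The indicator is $\cG_\sigma$-measurable. Apply optional stopping to $Z^r$, followed by the tower property.
\end{proof}

Splitting a mass into $1+K$ parts has entropy at most $\log(1+K)$. Hence
\begin{equation}\label{eq:split}
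0\le\varphi(M^\sigma_t)-\varphi(\lambda_t)\le\sum_{i,a}M^\sigma_t(i,a)\log(1+K_i)\le J^\sigma_t .
\end{equation}
Expanding the definition of $D$ for the draft rates in Equation~\ref{eq:draft} gives
\begin{equation}\label{eq:expand}
D(\lambda_t\|\rho^\sigma_t)=D(M^\sigma_t\|\hl_\sigma)+\varphi(\lambda_t)-\varphi(M^\sigma_t)+\sum_{i,a}M^\sigma_t(i,a)\log(1+K_i),
\end{equation}
where $\hl_\sigma=\hl_\sigma(X_\sigma)$. Since $D(\cdot\|\hl_\sigma)-\varphi$ is affine, Lemma~\ref{lem:mart} also gives
\begin{equation}\label{eq:pyth}
\E[D(M^\sigma_\tau\|\hl_\sigma)\mid\cF_\sigma]=\E[\varphi(M^\sigma_\tau)\mid\cF_\sigma]-\varphi(\lambda_\sigma)+D(\lambda_\sigma\|\hl_\sigma).
\end{equation}

\subsection{The cost of splitting gaps}

\begin{lemma}\label{lem:split}
Let $0<s\le t<1$, and let $s=\sigma_0\le\sigma_1\le\dots\le t$ be stopping times. Then
\[
\sum_j\E J^{\sigma_j}_{\sigma_{j+1}}\le\frac{2\ell(t-s)}s,\qquad\text{and}\qquad\Gamma(s,t)\le\frac{2\ell(t-s)}s .
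\]
\end{lemma}
\begin{proof}
By Equation~\ref{eq:lift} and optional stopping,
\[
\E J^{\sigma_j}_{\sigma_{j+1}}=\E\sum_rZ^r_{\sigma_{j+1}}K^{\sigma_j,\sigma_{j+1}}(r)=\E\sum_rZ^r_tK^{\sigma_j,\sigma_{j+1}}(r).
\]
The gap containing $r$ only shrinks, so the sum over $j$ is at most $\E\sum_rZ^r_tK^{s,t}(r)$. This quantity also bounds $\Gamma(s,t)$.

Condition on $Y$ and on $T_r>t$. A position at distance $d$ from $r$ is counted by $K^{s,t}(r)$ when it is born in $(s,t]$ and the $d-1$ positions between them are born after $s$. The conditional mean of $K^{s,t}(r)$ is thus at most $2\sum_{d\ge1}(t-s)(1-s)^{d-1}=2(t-s)/s$.
\end{proof}

\begin{lemma}\label{lem:range}
We have $\Psi(0)\ge\ell\log(\ell/v)$. The function $\Theta=\Psi+\ell\log(2v)$ satisfies
\[
0\le\Theta(t)\le\ell\log\frac{4v}{t(1-t)},\qquad 0<t<1 .
\]
\end{lemma}
\begin{proof}
The array $\lambda_t$ has expected mass $\ell$, and its expected number of entries is $v(1+t\ell)$. The log-sum inequality gives $\Psi(t)\ge\ell\log\frac{\ell}{v(1+t\ell)}$. Since $\ell\ge1$, both lower bounds follow.

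Let $W_r$ be the number of unborn positions in the gap of $r$. Given $Y$ and $T_r>t$, its mean is at most $1+2\sum_{d\ge1}(1-t)^d\le2/t$. Convexity of $\varphi$ and concavity of the logarithm give
\[
\Psi(t)\le\E\,\varphi\Big(\frac{U_t}{1-t}\Big)\le\E\sum_rZ^r_t\log\frac{W_r}{1-t}\le\ell\log\frac2{t(1-t)} .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:leap}}\label{app:leap}

\subsection{The error formula}

Run the rates $\rho^{t_k}_t$ on each interval $(t_k,t_{k+1}]$. Each pair $(i,a)$ then arrives at the constant rate $\hl_{t_k}(i,a)$, and is placed uniformly among the earlier arrivals in gap $i$. At the grid points this process is the leaping sampler, and we take it as the sampler's insertion history.

Take expectations in Equation~\ref{eq:expand} with $\sigma=s$ fixed. By Equation~\ref{eq:lift}, its last term has mean $\Gamma(s,t)$. By Equation~\ref{eq:pyth},
\begin{equation}\label{eq:identity}
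\E D(\lambda_t\|\rho^s_t)=\Psi(t)-\Psi(s)+\Gamma(s,t)+\cE(s).
\end{equation}
Apply Equation~\ref{eq:girsanov} on $[0,T]$ and let $T\uparrow1$. Neither process jumps at time $1$, so the divergence between the histories is $\kappa$. The output is a function of the history, which proves Equation~\ref{eq:exact}.

\subsection{The cosine grid}

Let $w=\pi/2N$, so that $\Delta_k=\sin w\,\sin((2k+1)w)$. Then
\begin{equation}\label{eq:cos}
N^{-2}\le\Delta_0=\Delta_{N-1}\le\min\{w^2,\tfrac12\},\qquad
|\Delta_{k-1}-\Delta_k|\le2w^2,\qquad
\Delta_k^2/t_k\le9w^2\quad(k\ge1).
\end{equation}
The last bound uses $\sin((2k+1)w)\le3\sin(kw)$. Let $I_k$ be the $k$th integral in Equation~\ref{eq:exact}, and put
\[
I_*=\ell\int_0^{\Delta_0}\log\frac{8v}u\,du\le\ell w^2\log(8evN^2)\le\ell w^2N\log(64v).
\]

Equation~\ref{eq:identity} with $\hl=\lambda$ shows that $\Psi(t)\le\Psi(t')+\Gamma(t,t')$ for $t\le t'$. Taking $t'=t_{k+1}$ and using Lemma~\ref{lem:split} twice,
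\[
I_k\le\Delta_k\big(\Theta(t_{k+1})-\Theta(t_k)\big)+2\ell\Delta_k^2/t_k,\qquad1\le k\le N-2 .
\]
For the last step, Lemmas~\ref{lem:split} and~\ref{lem:range} give
\[
I_{N-1}\le I_*-\Delta_{N-1}\Theta(t_{N-1})+2\ell\Delta_{N-1}^2/t_{N-1}.
\]
For the first step, $\Gamma(0,t)\le\E[L\log L]=\ell\log\ell+\ell\chi$. Together with the bound on $\Psi(0)$, this gives $I_0\le I_*+\ell\chi w^2$.

We now sum by parts. Since $\Theta\ge0$, the terms containing $\Theta$ total at most
\[
\sum_{k=1}^{N-1}|\Delta_{k-1}-\Delta_k|\,\Theta(t_k)
\le2\ell w^2\sum_{k=1}^{N-1}\log\frac{16v}{\sin^2(\pi k/N)}\le2\ell w^2N\log(64v).
\]
Here we used $\prod_{k=1}^{N-1}\sin(\pi k/N)=N2^{1-N}$. Altogether,
\[
\sum_kI_k\le\ell w^2\big(4N\log(64v)+18N+\chi\big),
\]
which implies Equation~\ref{eq:leap}. \qed

\subsection{One letter per gap}

The sampler of Remark~\ref{rem:one} can be coupled to agree with leaping unless some gap receives two letters in one step. Under the true process, the expected number of pairs born in the same gap during step $k\ge1$ is at most $\ell\Delta_k^2/t_k$, by the count in Lemma~\ref{lem:split}. For $k=0$ it is at most $n^2\Delta_0^2/2$. By Equation~\ref{eq:cos}, these sum to at most $23\ell/N+4n^2/N^4$.

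By Pinsker's inequality, the probability of this event under leaping is larger by at most $\sqrt{\kappa/2}$. Adding the error $\sqrt{\kappa/2}$ of leaping itself proves the remark.

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

\subsection{Exactness}

\begin{lemma}\label{lem:attempt}
Each attempt succeeds with probability $1/12$. Given success, its output has the law of the next segment under $Q$.
\end{lemma}
\begin{proof}
Before an overshoot we have $R_m\le4$, and the stopping rule gives $\sum_{m\le m_*}o_m\le2$. The weights thus sum to at most $8+4=12$, so the attempt is well defined.

Tick times have the same law under $Q$ and under the draft, so it suffices to compare the probabilities of marks. Along a segment with positive $Q$-density, every mark other than an overshoot has $\nu_m(z_m)>0$. A segment without overshoot is output with density
\[
\prod_{j\le m_*}\nu_j(z_j)\cdot\frac{R_{m_*}}{12}=\frac1{12}\prod_{j\le m_*}\pi_j(z_j).
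\]
Now take a segment that ends in an overshoot $z_m\in O_m$. The weight of its candidate does not depend on the draft's own $m$th mark or on later ticks. It is therefore output with density
\[
\prod_{j<m}\nu_j(z_j)\cdot\frac{R_{m-1}o_m}{12}\cdot\frac{\pi_m(z_m)}{o_m}=\frac1{12}\prod_{j\le m}\pi_j(z_j).\qedhere
\]
\end{proof}

Segments end at stopping times, so their concatenation has law $Q$.

Including the null ticks at most doubles a divergence. Indeed, for $\alpha,\beta\in[0,\frac12]$, Taylor's theorem gives
\[
D(1-\alpha\|1-\beta)\le(\alpha-\beta)^2\le D(\alpha\|\beta).
\]
By homogeneity and the log-sum inequality, if two tick processes have insertion rates $f$ and $g$ of mass at most $n/(1-t)$, then the integrand in Equation~\ref{eq:girsanov} is at most $2D(f\|g)$.

In particular $\KL(P\|Q)\le2\eta$, and so $\TV(P,Q)\le\sqrt\eta$. Also $\Pr(X_{t_B}\ne Y)\le n(1-t_B)\le\varepsilon$. This proves the bound on the output.

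\subsection{Segments that end early}

The division into segments is a function of the marked ticks. We first count segments when the ticks have law $P$. Condition on the history at the start $\sigma$ of a segment. Let $P^\sigma$, $Q^\sigma$ and $\nu^\sigma$ be the laws of that segment under the true, learnt and draft rates, and put
\[
\kappa_1=\KL(P^\sigma\|Q^\sigma),\qquad\kappa_2=\KL(P^\sigma\|\nu^\sigma).
\]

\begin{lemma}\label{lem:early}
$P^\sigma(\textup{early})\le23(\kappa_1+\kappa_2)$.
\end{lemma}
\begin{proof}
For every event $A$, we have $|\sqrt{p(A)}-\sqrt{q(A)}|\le\sqrt{\KL(p\|q)}$, since the squared Hellinger distance is at most the KL divergence. Let $O$ be the event of an overshoot. By definition $\nu^\sigma(O)\le Q^\sigma(O)/4$. Comparing both laws with $P^\sigma$ gives
\[
\sqrt{Q^\sigma(O)}\le2(\sqrt{\kappa_1}+\sqrt{\kappa_2}).
\]
Under $Q^\sigma$, the sum $\sum_{m\le m_*}o_m$ has mean $Q^\sigma(O)$. Markov's inequality gives $Q^\sigma(\text{early})\le2Q^\sigma(O)$. Hence
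\[
\sqrt{P^\sigma(\text{early})}\le(1+2\sqrt2)\sqrt{\kappa_1}+2\sqrt2\sqrt{\kappa_2},
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
The total number $S$ of segments satisfies $\E_PS=O(B)$.
\end{lemma}
\begin{proof}
At most $B$ segments end at a grid point, and $\E\sum\kappa_1\le2\eta$, where the sum is over segments. By Lemma~\ref{lem:early}, it remains to bound $\E\sum\kappa_2$.

\emph{One segment.} Let $(\sigma,\tau]$ be a segment in $(t_k,t_{k+1}]$. By Equations~\ref{eq:split} and~\ref{eq:expand},
\[
D(\lambda_t\|\rho^\sigma_t)\le A_t:=D(M^\sigma_t\|\hl_\sigma)+J^\sigma_t .
\]
The first term is a convex function of a martingale. The second is a sum of non-negative martingales multiplied by increasing processes. Hence $0\le A_t\le\E[A_\tau\mid\cF_t]$ on $\{\sigma\le t<\tau\}$. Integrating over $t$, and then using Equations~\ref{eq:pyth} and~\ref{eq:split},
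\[
\tfrac12\kappa_2\le\Delta_k\E[A_\tau\mid\cF_\sigma]
\le\Delta_k\,\E\big[\varphi(\lambda_\tau)-\varphi(\lambda_\sigma)+2J^\sigma_\tau+D(\lambda_\sigma\|\hl_\sigma)\,\big|\,\cF_\sigma\big].
\]

\emph{One grid interval.} There are finitely many segments, since each early end is a tick. The process $\varphi(\lambda_t)$ is bounded on the interval, so its increments telescope in expectation. By Lemma~\ref{lem:split}, the interval contributes to $\frac12\E\sum\kappa_2$ at most
\begin{equation}\label{eq:block}
\Delta_k\big(\Theta(t_{k+1})-\Theta(t_k)\big)+\frac{4\ell\Delta_k^2}{t_k}+\Delta_k\,\E\sum_\sigma D(\lambda_\sigma\|\hl_\sigma).
\end{equation}
Each starting time $\sigma$ is either $t_k$ or a tick. For any $f\ge0$, conditioning on each birth time in turn gives
\[
\E\sum_rf(T_r,X_{T_r})=\int_0^1\E\Big[\frac{|X_t|}t\,f(t,X_t)\Big]dt .
\]
Null ticks leave the state unchanged and have intensity at most $2n/(1-t)$. Therefore
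\begin{equation}\label{eq:restart}
\E\sum_\sigma D(\lambda_\sigma\|\hl_\sigma)\le\cE(t_k)+\int_{t_k}^{t_{k+1}}\frac{2n}{t(1-t)}\,\cE(t)\,dt .
\end{equation}

\emph{Summing over the grid.} In the variable $u=\log\frac t{1-t}$ we have $dt/du=t(1-t)$, and $\log(t(1-t))$ is $1$-Lipschitz. Since $h\le1$, it follows that
\[
\Delta_k\le eh\,t(1-t)\quad\text{for }t\in[t_k,t_{k+1}],\qquad|\Delta_{k-1}-\Delta_k|\le2h\Delta_k .
\]
By summation by parts and Lemma~\ref{lem:range}, the first terms in Equation~\ref{eq:block} total at most
\[
\Delta_{B-1}\Theta(t_B)+2h\sum_{k<B}\Delta_k\Theta(t_k)
\le ehn\sup_{0<z\le1/4}z\log\frac{4v}z+2hn\int_0^1\log\frac{4ev}{t(1-t)}\,dt,
\]
which is $O(nh\log(4v))$. The second terms total at most $4enh$. By Equation~\ref{eq:restart}, the third terms total at most $(1+2enh)\eta$. Finally, $nh\log(4v)\le B$ by the choice of $B$.
\end{proof}

\subsection{Rounds and evaluations}

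Condition on the path that the sampler generates. By Lemma~\ref{lem:attempt}, each segment takes a geometric number of attempts with mean $12$. Including the evaluation at its start, it takes $13$ rounds on average.

A draft has at most $2nh$ ticks on average. The failed attempts of a segment therefore use at most $24nh$ evaluations on average. The successful attempt uses one evaluation for each accepted tick. Its later ticks do not affect the selection, so they cost at most $2nh$ more on average.

The conditional mean number of rounds is thus at most $13S$ plus the number of ticks in $[0,t_0]$. The conditional mean number of evaluations is at most $(1+26nh)S$ plus the number of ticks in $[0,t_B]$. Under $P$, these two tick counts have means at most $2$ and $2nH$.

Using an independent coin, let $\mathcal A$ occur with probability $\min\{1,dP/dQ\}$ given the path. Then $\Pr(\mathcal A)=1-\TV(P,Q)\ge1-\sqrt\eta$. Moreover, $\E[f\one_{\mathcal A}]\le\E_Pf$ for every non-negative function $f$ of the path. Lemma~\ref{lem:count} and $hB=H$ give both bounds. \qed

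\section{Proofs for the examples}\label{app:examples}

\subsection{Proof of Theorem~\ref{thm:string}}

Both samplers only insert. They can output $y$ only if every intermediate state is a subsequence of $y$, so their behaviour on other strings is irrelevant. Put $\theta_k=\Delta_k/(1-t_k)$.

(i) While $b_c$ is absent, its rates sum to $1/(1-t)$ over the gaps. The numbers of copies of the absent letters $b_c$ inserted in step $k$ are thus independent $\mathrm{Poisson}(\theta_k)$ variables, and we may draw them all in advance. Success requires that, for each $c$, the first non-zero count exists and equals one.

Let $s_k=\exp(-\sum_{j<k}\theta_j)$. For one $c$, this event has probability $\sum_k\theta_ks_{k+1}$. Since
\[
s_k-s_{k+1}-\theta_ks_{k+1}=\int_{s_{k+1}}^{s_k}\Big(1-\frac{s_{k+1}}s\Big)ds\ge\frac{(s_k-s_{k+1})^2}2,
\]
it fails with probability at least $s_N+(1-s_N)^2/2N\ge1/2N$. Independence over $c$ gives the bound $e^{-m/(2N)}$.

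(ii) Given $X_t=x$, the set $S_t$ is uniform over the embeddings of $x$ in $y$. The triples $a_cb_ca_c$ use disjoint letters, so they are conditionally independent. As long as the sampler's state is a subsequence of $y$, its restrictions to the triples therefore make independent transitions, each as in the case $m=1$. It suffices to show that the sampler for $y=aba$ fails with probability at least $1/(32N)$.

From the empty string there is only one gap, so the transition is exact. From the state $a$, each of the two gaps independently stays empty with probability
\[
\tfrac12+\tfrac12(1-\theta_k)^2\ge1-\theta_k,
\]
and receives a $b$ with probability $\theta_k/2$. Let $\alpha_k$ be the probability of the state $a$ at time $t_k$. Then
\[
\alpha_{k+1}\ge2\theta_k(1-\theta_k)^2(1-t_k)^3+(1-\theta_k)^2\alpha_k,
\]
and induction gives $\alpha_k\ge2t_k(1-t_k)^2$.

Inserting $b$ on both sides of the state $a$ causes failure, and these events are disjoint for different $k$. The failure probability is thus at least
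\[
\sum_k\alpha_k\theta_k^2/4\ge\tfrac12\sum_kt_k\Delta_k^2 .
\]
The steps with $t_k\ge1/4$ have total length at least $1/2$. By the Cauchy--Schwarz inequality, the right-hand side is at least $1/(32N)$. \qed

\subsection{Proof of Proposition~\ref{prop:work}}

Take a prime $p\in[n,2n]$. For $d\in\{1,\dots,n-1\}$ and $u\in\mathbb F_p^n$, let the target have letters $Y_r=(r,f(r)+u_r)$, where $f$ is a uniform polynomial of degree less than $d$. Let $\lambda^0$ be the rates of the tagged uniform distribution on $\mathbb F_p^n$, set to zero on strings whose tags are not increasing. Let the network equal $\lambda$ on subsequences of strings in the support, and $\lambda^0$ elsewhere. Then $\cE\equiv0$.

Any $d$ values of $f$ are independent and uniform. The network can thus differ from $\lambda^0$ at $x$ only if $|x|=d$, or if $|x|>d$ and $x$ is a subsequence of a string in the support. Choose $d$ and $u$ uniformly. For a fixed $x$, this has probability at most $1/(n-1)+1/p$. A fixed string lies in the support with probability at most $1/p$.

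Fix the sampler's randomness, and run it against $\lambda^0$ for at most $q$ evaluations, where $q$ is its budget. A union bound shows that the real run outputs a string in the support with probability at most $(2q+1)/(n-1)$, on average over $d$ and $u$. This must be at least $1/2$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{The upper bound}

Suppose that edits $\omega$ fire independently with probabilities $\min\{1,p_\omega\}$, and let $s=\sum p_\omega$. We claim that the law of the result is within $2s^2$, in $\ell^1$, of the signed measure
\[
(1-s)\delta_x+\sum_\omega p_\omega\delta_{\omega(x)} .
\]
If $s\le1$, the events that no edit, one edit and several edits fire contribute at most $s^2/2$, $s^2$ and $s^2/2$. If $s>1$, the distance is at most $2s\le2s^2$.

Let $R$ be the number of pending switches at time $t_k$, and let $\theta_k=\Delta_k/(1-t_k)$. Apply the claim to the true step given the latent state, where $s=\theta_kR$. Apply it also to the Euler step, where $s=\theta_k\E[R\mid X_{t_k}]$. The signed measure is affine in $(p_\omega)$, so the first signed measure averages to the second given $X_{t_k}$.

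Hence the Euler kernel and the conditional law of $X_{t_{k+1}}$ given $X_{t_k}$ have mean total variation distance at most
\[
2\theta_k^2\,\E R^2\le2n^2\Delta_k^2+\frac{2n\Delta_k^2}{1-t_k}.
\]
These conditional laws carry each true marginal to the next, so the errors add. On the cosine grid, $\Delta_k\le w$ and $\Delta_k^2/(1-t_k)\le4w^2$, because $\sin((2k+1)w)\le2\cos(kw)$. The total is at most $10n^2w^2N\le25n^2/N$.

\subsection{The lower bound}

Let $V=\mathbb F_2^2$ and $n=2m$. For $x\in V^n$, let $u(x)$ and $u'(x)$ be the sums of its first and last $m$ letters, and put
\[
q(x)=\det\big(u(x),u'(x)\big)\in\mathbb F_2 .
\]
Let $\mu$ give mass $1/2$ to each level set of $q$, uniformly within the set. Draw $X_0\sim\mu$ and an independent fair coin. On heads, obtain $X_1$ by adding $u'(X_0)$ to every letter of the first half. On tails, add $u(X_0)$ to every letter of the second half. Align the two strings position by position.

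For each value of the coin and each set of switched positions, the map $X_0\mapsto X_t$ is an involution that preserves $q$. So $X_t$ has law $\mu$, and is independent of the coin and of that set. It follows that, in every state $x$, each letter of the first half is increased by $u'(x)$ at rate $1/2$, and each letter of the second half is increased by $u(x)$ at rate $1/2$.

An Euler step therefore sends $(u,u')$ to $(u+\alpha u',\,u'+\beta u)$. Here $\alpha$ and $\beta$ are the independent parities of the numbers of edits in the two halves. Each equals one with probability
\[
p_k=\tfrac12\big(1-(1-\Delta_k)^m\big)\ge0.3\min\{1,m\Delta_k\}.
\]
The step multiplies $q$ by $1+\alpha\beta$, so
\[
\hat\mu(q=1)=\tfrac12\prod_k(1-p_k^2).
\]
Either some $m\Delta_k\ge1$, or the Cauchy--Schwarz inequality applies to all steps. In both cases $\sum_kp_k^2\ge0.09\min\{1,m^2/N\}$. Hence
\[
\TV(\mu,\hat\mu)\ge\tfrac12\Big(1-e^{-0.09\min\{1,m^2/N\}}\Big)\ge\tfrac1{100}\min\{1,n^2/N\}.\qquad\qed
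\]

\end{document}
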